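# Only Linear-Fractional Links Are Free: A Dichotomy for Smooth Links in Bernoulli Bandits over Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for $K$-armed logistic bandits typically combine a leading $\sqrt{dT}$ term with an additive term that is superlinear in the dimension $d$. We ask whether a smooth link can make such a term necessary. We consider binary rewards whose scores belong to a known, bounded, convex function class. Contexts are independent of the reward noise, and $d$ is the eluder dimension at scale $\epsilon$. Among $C^4$ links with positive derivative and values in $(0,1)$, regret $\widetilde{\mathcal O}(\sqrt{dT}+\epsilon T)$ is attainable for all such classes if and only if the link is linear-fractional. For every other link, including logistic and probit, and for infinitely many $T$, we construct a convex class and a deterministic context sequence with $2T$ arms whose minimax regret is $\Omega(T)$. The same class has regret $\widetilde{\mathcal O}(T^{0.99})$ under any linear-fractional link. We also prove that the price of the link is at most quadratic: regret $\widetilde{\mathcal O}(\sqrt{dT}+\epsilon T+d^2)$ is always attainable, with no covering number. The results are statistical and make no claim about running time. The best additive exponent for the other links lies between $50/49$ and $2$ and remains open.

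## 1 Introduction

In a logistic bandit, each arm has an unknown score, and a link function turns that score into the probability of a unit reward. The model is a standard description of clicks, purchases and treatment outcomes. A basic question is how much harder the link makes learning.

With $K$ arms, linear scores in $d$ dimensions and the identity link, regret $\widetilde{\mathcal O}(\sqrt{dT})$ is attainable (Auer, 2002; Chu et al., 2011). The logistic analogues carry an additive term that arises from linearizing the link. Mason et al. (2022) obtained $d^2$ for fixed arms and asked whether logistic bandits are inherently harder than linear ones in high dimension. For changing arms without a diversity assumption, Bae & Lee (2026) obtained $d^{5/2}$. Anonymous (2027) lowered this to $d^{3/2}$ with a tangent approximation and to $d^{4/3}$ with a secant approximation.

These results make the linearization error smaller. They do not say whether it ever reflects a real loss of information, and their proofs depend on Euclidean geometry. We keep only the convexity of the score class and measure its dimension by the eluder dimension $d=d(\epsilon)$. In this generality the question has an exact answer, determined by the Schwarzian derivative of the link $g$,

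$$\mathcal Sg=\frac{g'''}{g'}-\frac32\Big(\frac{g''}{g'}\Big)^2 .$$

It vanishes identically exactly when $g$ is *linear-fractional*, that is, a ratio of two affine functions. For the logistic function it equals $-1/2$.

The contributions below concern binary rewards, known bounded convex classes, contexts independent of the reward noise, and $C^4$ links with positive derivative and values in $(0,1)$.

- **The link costs at most $d^2$.** SupCover has regret $\widetilde{\mathcal O}(\sqrt{dT}+\epsilon T+d^2)$ (Theorem 1). No covering number appears, although the class of mean rewards need not be convex. For the logistic link, the leading term scales with the variance of the optimal rewards and has a universal constant. The main tool is a coupling that bounds a weighted Rademacher complexity by the eluder dimension at a single scale.
- **Linear-fractional links cost only a constant factor.** For these links, SupFrac has regret $\widetilde{\mathcal O}(\sqrt{dT}+\epsilon T)$ (Theorem 2). Its estimator has no linearization error, however curved the link is.
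- **Every other link has a polynomial cost.** We construct convex classes, with $K=2T$ and deterministic changing contexts, on which no algorithm has an additive term $d^\gamma$ with $\gamma<50/49$ (Theorem 3). Over convex classes, logistic bandits are therefore polynomially harder than bandits with an affine link.

## 2 Related Work

**Logistic bandits.** Filippi et al. (2010) introduced generalized linear bandits. Faury et al. (2020) and Abeille et al. (2021) sharpened the dependence on curvature. Li et al. (2017) and Jun et al. (2021) obtained a leading $\sqrt{dT}$ term under context diversity. The closest works are Bae & Lee (2026) and Anonymous (2027). We follow them in combining the levels of Auer (2002) with a one-step correction. Kayal et al. (2025) study kernel scores with logistic preference feedback.

**General function classes.** Russo & Van Roy (2013) introduced the eluder dimension. Their regret bound multiplies it by a log covering number, as do the logistic refinements of Bakhtiari et al. (2025) and Ben Yahmed et al. (2026). The reduction of Foster & Rakhlin (2020) pays a polynomial factor in $K$ instead. For a fixed decision set, Foster et al. (2022) replace model complexity by the log number of decisions, using the convex hull of the reward models. Here the decisions change over time, and only the scores form a convex set.

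**Estimation of linear functionals.** Linear estimators are nearly minimax for linear functionals over convex sets of Gaussian means (Donoho, 1994). Hirshberg & Wager (2021) use them to correct an initial fit, and our one-step estimate has the same form. The recentering step is local case-control sampling (Fithian & Hastie, 2014). The coupling uses tensorization of maximal correlation (Witsenhausen, 1975). The lower bound combines moment matching with a hidden best arm, a device familiar from misspecified linear bandits (Lattimore et al., 2020). Its two-round component is related to non-identification in binary panel data (Chamberlain, 2010).

## 3 Problem Setting

In round $t\in[T]$, with $T\ge2$, the learner sees contexts $x_{t,1},\dots,x_{t,K}$ in a set $\mathcal X$ and plays one of them, $x_t$. It receives a Bernoulli reward $r_t$ with mean $g(f_\star(x_t))$. With $u_t^\star=\max_af_\star(x_{t,a})$, the regret is

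$$R_T=\sum_{t=1}^T\big[g(u_t^\star)-g(f_\star(x_t))\big].$$

**Assumption 1.** The function $f_\star$ belongs to a known convex class $\mathcal F$ of functions $\mathcal X\to[-B,B]$, where $B\ge1$.

**Assumption 2.** The context sequence is independent of the reward noise and of the learner's randomization. We condition on it throughout.

**Assumption 3.** The link $g:[-B,B]\to(0,1)$ is known, is $C^4$, and satisfies $g'>0$.

Since $((g')^{-1/2})''=-\frac12(g')^{-1/2}\mathcal Sg$, we have $\mathcal Sg\equiv0$ exactly when $(g')^{-1/2}$ is affine. This holds exactly when $g$ is linear-fractional.

**Eluder dimension.** A point $x$ is *$\epsilon$-dependent* on a list $(x_i)$ if every $v\in\mathcal F-\mathcal F$ with $\sum_iv(x_i)^2\le\epsilon^2$ satisfies $|v(x)|\le\epsilon$. Consider sequences in which, for one common $\epsilon'\ge\epsilon$, no point is $\epsilon'$-dependent on its predecessors. We write $d(\epsilon)$ for their greatest length, clipped to $[1,T]$.

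**Notation.** The logistic link is $\mu(u)=1/(1+e^{-u})$. We set $\kappa=1/\dot\mu(B)$ and $V_T=\sum_t\dot\mu(u^\star_t)$. The $\sigma_i$ are independent uniform signs. The Rademacher constant $\mathfrak c$ is the least number such that

$$\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^nw_i\sigma_if(x_i)\le\mathfrak c\|w\|_2\qquad\text{for all } n\le T,\ (x_i),\ w .$$

For $\delta\in(0,1)$, put $S=\lceil\log_2T\rceil$, $\epsilon_s=2^{-s}$ and $L=\log(2(S+1)TK/\delta)$. The notation $\widetilde{\mathcal O}$ hides powers of $L$ and, unless they are displayed, constants depending on $g$ and $B$.

## 4 SupCover: One-Step Estimation over a Convex Class

We first estimate one score from a fixed list of observations. We then use that estimate for arm elimination.

### 4.1 Preliminaries

**Coverage.** Fix a list $x_1,\dots,x_n$ with $n\le T$, a scale $\eta>0$ and a rate $q\in(0,1/2]$. Let $J\subseteq[n]$ contain each index independently with probability $q$. The list *$(q,\eta)$-covers* $x_0$ if $x_0$ is $\eta$-dependent on $(x_i)_{i\in J}$ with probability at least $1/2$. This test uses no rewards.

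**Lemma 1.** *Let Assumption 1 hold.*

*(a) If $x_0$ is $\eta$-dependent on $(x_i)_{i\in J}$, there is a vector $a(J)$ supported on $J$ such that $\|a(J)\|_2\le1$ and $|v(x_0)-\sum_ia_i(J)v(x_i)|\le\eta$ for all $v\in\mathcal F-\mathcal F$.*

*(b) If no point of the list is $(q,\eta)$-covered by its predecessors, then $qn\le2d(\eta)$.*

**Averaged weights.** Suppose the list covers $x_0$. Let $\chi(J)\in\{0,1\}$ indicate that $x_0$ is $\eta$-dependent on $(x_i)_{i\in J}$, and set $a(J)=0$ when $\chi(J)=0$. Define $w=\mathbb E\,a(J)/\mathbb E\,\chi(J)$. Since $(\mathbb Ea_i)^2\le q\,\mathbb Ea_i^2$ and $\mathbb E\|a\|_2^2\le\mathbb E\chi$,

$$\|w\|_2^2\le2q,\qquad\Big|v(x_0)-\sum_{i=1}^nw_iv(x_i)\Big|\le\eta\quad(v\in\mathcal F-\mathcal F).\tag{1}$$

### 4.2 Controlling the Approximation Error

Write $u_i=f_\star(x_i)$. Suppose we know closed intervals $I_i\ni u_i$ of length at most $\beta$, for $i=0,\dots,n$. Suppose also that we observe independent rewards $r_i\sim\mathrm{Bern}(g_i(u_i))$ for $i\ge1$. The links $g_i$ are known and satisfy $g_i'\ge1/\bar\kappa$ and $|g_i''|\le\Lambda$ on $I_i$.

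Let $\mathcal U$ be the closure of the convex set $\{(f(x_i))_{i=0}^n:f\in\mathcal F,\ f(x_i)\in I_i\text{ for all }i\}$. With $G_i'=g_i$, define

$$z\in\arg\min_{z\in\mathcal U}\sum_{i=1}^n|w_i|\big(G_i(z_i)-r_iz_i\big),\qquad\hat u=z_0+\sum_{i=1}^nw_i\frac{r_i-g_i(z_i)}{g_i'(z_i)}.\tag{2}$$

The tangent error of $\hat u$ is of order $\sum_i|w_i|(z_i-u_i)^2$. The initial fit uses the same weights, so this error is controlled by

$$\mathcal R=\mathbb E\sup_{z\in\mathcal U}\sum_{i=1}^nw_i\sigma_iz_i .$$

The number $d(\eta)$ does not limit how rich $\mathcal F$ is below scale $\eta$, and such small variations could be amplified by $\|w\|_1$. The next lemma shows that coverage prevents this.

**Lemma 2.** *If the list $(q,\eta)$-covers $x_0$ and $qn\le2d(\eta)$, then*

$$\mathcal R\le\eta+\Gamma\sqrt q,\qquad\Gamma=\min\{6\beta\sqrt{d(\eta)},\,2\mathfrak c\}.$$

**Lemma 3.** *Under the same conditions,*

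$$\mathbb E|\hat u-u_0|\le(1+3\bar\kappa^2\Lambda)\eta+(\bar\kappa+3\bar\kappa^2\Lambda\Gamma)\sqrt q .$$

### 4.3 Algorithm and Confidence Bound

Let $M$ be the least odd integer with $M\ge8L$. Ties are broken in a fixed order, and an undefined estimate is set to zero.

**Algorithm 1 (SupCover).** Start with empty lists $E^{(s)}_j$ for $0\le s\le S$ and $j\in[M]$. In round $t$, set $\mathcal A=[K]$ and $I(a)=[-B,B]$ for every arm. For $s=0,\dots,S$:

1. If some $E_j^{(s)}$ does not $(q_s,\eta_s)$-cover $x_{t,a}$ for some $a\in\mathcal A$, take the first such pair $(a,j)$. Play $a$, append $(x_{t,a},I(a),r_t)$ to $E^{(s)}_j$, and end the round.
2. Otherwise, for each $a\in\mathcal A$, compute (2) from each of the $M$ lists, with $x_0=x_{t,a}$ and $I_0=I(a)$. Let $h(a)$ be the median of these estimates.
3. Set $I(a)=[h(a)-\epsilon_s,h(a)+\epsilon_s]\cap[-B,B]$. Remove from $\mathcal A$ every arm with $h(a)<\max_{b\in\mathcal A}h(b)-2\epsilon_s$.

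If the round passes all levels, play any arm in $\mathcal A$.

**Recentering for the logistic link.** In the recentered version, step 1 changes at levels $s\ge1$. Let $h$ be the played arm's median at level $s-1$. Keep the observation with probability $\mu(-h)$ if $r_t=1$ and with probability $\mu(h)$ if $r_t=0$. For an arm with score $u$, a kept reward has mean

$$\frac{\mu(u)\mu(-h)}{\mu(u)\mu(-h)+\mu(-u)\mu(h)}=\mu(u-h).$$

We therefore use the link $g_i=\mu(\cdot-h)$ for that observation. In all other cases $g_i=g$.

**Parameters.** Without recentering, let $\kappa_s=\max\{1,\sup1/g'\}$ and $\Lambda_s=\sup|g''|$. With recentering, let $(\kappa_0,\Lambda_0)=(\kappa,1)$ and $(\kappa_s,\Lambda_s)=(6,\epsilon_s)$ for $s\ge1$. The latter values are valid because $\dot\mu(1)>1/6$ and $|\ddot\mu(y)|\le|y|/8$. Set $\beta_0=2B$, $\beta_s=4\epsilon_s$ for $s\ge1$, and

$$\eta_s=\frac{\epsilon_s}{8(1+3\kappa_s^2\Lambda_s)},\qquad\Gamma_s=\min\{6\beta_s\sqrt{d(\eta_s)},2\mathfrak c\},\qquad\sqrt{q_s}=\frac{\epsilon_s}{8(\kappa_s+3\kappa_s^2\Lambda_s\Gamma_s)}.\tag{3}$$

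**Lemma 4.** *Under Assumptions 1–3, with probability at least $1-\delta/2$, every median computed at every level $s$ is within $\epsilon_s$ of the true score.*

### 4.4 Regret Upper Bound

**Theorem 1.** *Let Assumptions 1–3 hold, and write $d=d(\epsilon)$.*

*(a) There is a constant $C$, depending only on $g$ and $B$, such that with probability at least $1-\delta$ SupCover satisfies, for all $\epsilon>0$,*

$$R_T\le C\big(\sqrt{LdT}+\epsilon T+Ld^2\big).$$

*(b) For $g=\mu$, there is a universal constant $C$ such that with probability at least $1-\delta$ the recentered version satisfies, for all $0<\epsilon\le1/(32\kappa^2)$,*

$$R_T\le C\Big(\sqrt{LdV_T}+\epsilon V_T+\kappa^4Ld\big(1+\min\{B^2d,\mathfrak c^2\}\big)\Big).$$

*Proof sketch.* By Lemma 1(b), level $s$ stores $O(Ld/q_s)$ observations, and each costs $O(\epsilon_s)$. The intervals from the previous level have length $O(\epsilon_s)$, so $1/q_s=O(\epsilon_s^{-2}+d)$. These two parts produce the leading and additive terms. Appendix A gives the details. □

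**Remark 1.** For linear scores with features in the unit ball of $\mathbb R^D$ and parameter norm at most $B$, we have $\mathfrak c\le B$ and $d(\epsilon)=O(D\log(2+B/\epsilon))$ (Russo & Van Roy, 2013). Up to logarithms, part (b) becomes $\sqrt{DV_T}+\kappa^4B^2D$. This improves the bound of Anonymous (2027), whose additive term is of order $D^{4/3}$.

## 5 SupFrac: From Lines to Linear-Fractional Maps

Tangents and secants are exact only for affine links. A single Bernoulli reward supports exact estimation for a larger family.

### 5.1 An Estimate without Linearization Error

Let $g$ be linear-fractional. Then $g^{-1}=\psi/\phi$ for affine functions $\psi,\phi$, which we scale so that $\phi\ge1$ on the range of $g$. For $r\sim\mathrm{Bern}(g(u))$,

$$\mathbb E[\psi(r)-u\phi(r)]=0.\tag{4}$$

Fix $H\ge1$ that bounds $|\phi(r)|$ and $|\psi(r)-u\phi(r)|$ for $r\in\{0,1\}$ and $|u|\le B$.

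Equation (4) is linear in $u$, but it weights the observation by $\phi(r)$. Lemma 1(a) holds separately for each subset $J$, so it survives any reweighting of the subsets. We may therefore treat $y_i=q\phi(r_i)$ as the probability of including index $i$. These numbers can be negative, so we use the multilinear extension

$$\Phi[y]=\sum_{J\subseteq[n]}\Phi(J)\prod_{i\in J}y_i\prod_{i\notin J}(1-y_i).$$

Fix any $f_0\in\mathcal F$, put $a_i^+(J)=a_i(J\cup\{i\})$, and define

$$\hat u=f_0(x_0)+\frac q{\chi[y]}\sum_{i=1}^n\big(\psi(r_i)-f_0(x_i)\phi(r_i)\big)\,a_i^+[y].\tag{5}$$

For an affine link with $\phi=1$, this is the linear estimator with weights $w$.

**Lemma 5.** *Let $\eta=H\sqrt q\le1/24$. If a fixed list with independent rewards $(q,\eta)$-covers $x_0$, then (5) satisfies $|\hat u-u_0|\le24\eta$ with probability at least $3/4$.*

### 5.2 Algorithm and Regret Upper Bound

SupFrac is Algorithm 1 with estimate (5) and parameters $\eta_s=H\sqrt{q_s}=\epsilon_s/24$.

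**Theorem 2.** *Let Assumptions 1–3 hold with $g$ linear-fractional. There is a constant $C$, depending only on $g$ and $B$, such that with probability at least $1-\delta$ SupFrac satisfies, for all $\epsilon>0$,*

$$R_T\le C\big(\sqrt{L\,d(\epsilon)\,T}+\epsilon T\big).$$

## 6 A Lower Bound for Every Other Link

**Theorem 3.** *Let $g$ satisfy Assumption 3, and suppose it is not linear-fractional. There is $c>0$ such that the following holds for all sufficiently large integers $m$, with $T=m^{50}$ and $K=2T$. There are a convex class $\mathcal F$ with values in $[-B,B]$ and a deterministic context sequence such that*

$$d\big(16\,T^{-1/50}\big)\le64\,T^{49/50},$$

*and every algorithm has $\mathbb P(R_T\ge cT)\ge1/2$ for some $f_\star\in\mathcal F$.*

*Proof sketch.* One hidden arm is better than all others. To keep the eluder dimension small, raising that arm must leave a linear trace on large sets of other contexts. We place one trace among the arms of a single round and another between pairs of rounds.

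The first trace is hidden because only one arm is played per round. For the second, two scores depend on a common random variable and have reward probabilities $P$ and $Q$. The law of the two rewards depends only on $\mathbb EP$, $\mathbb EQ$ and $\mathbb E[PQ]$. If $1,P,Q,PQ$ are linearly independent, a small change in the law of the common variable absorbs the trace. Their Wronskian is a nonzero multiple of $\mathcal Sg$. Appendix D gives the construction. □

**Corollary 1 (Dichotomy).** *For a link satisfying Assumption 3, the following are equivalent.*

1. *The link is linear-fractional.*
2. *Under Assumptions 1 and 2, the minimax expected regret is $\widetilde{\mathcal O}(\sqrt{d(\epsilon)T}+\epsilon T)$, uniformly over $\mathcal F$, $K$ and $\epsilon$.*
3. *The same holds with an additional term $d(\epsilon)^\gamma$, for some $\gamma<50/49$.*

*Proof.* Theorem 2 with $\delta=1/T$ gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. On the instances of Theorem 3, the bound in statement 3 is $o(T)$. Hence $3\Rightarrow1$. □

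On those same instances, Theorem 2 gives regret $\widetilde{\mathcal O}(T^{0.99})$ for every linear-fractional link satisfying Assumption 3.

**Remark 2.** The hard class depends on $T$ and is very rich below the scale $16T^{-1/50}$. Its contexts are not i.i.d., and we prove no separation for i.i.d. contexts. The exponent $50/49$ is not optimized, and we do not claim that $d^2$ is tight.

## References

M. Abeille, L. Faury, and C. Calauzènes. Instance-wise minimax-optimal algorithms for logistic bandits. *AISTATS*, 2021.

Anonymous. Improved dimension dependence for logistic bandits via secant estimation. Submitted to *ICLR*, 2027.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 3, 2002.

S. Bae and D. Lee. Logistic bandits with $\widetilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161, 2026.

A. Bakhtiari, A. Ayoub, S. Robertson, D. Janz, and C. Szepesvári. Eluder dimension: localise it! *NeurIPS*, 2025.

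A. Ben Yahmed, M. Abeille, and C. Calauzènes. On the complexity of preference-based bandits. arXiv:2609.39351, 2026.

G. Chamberlain. Binary response models for panel data: Identification and information. *Econometrica*, 78, 2010.

W. Chu, L. Li, L. Reyzin, and R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.

D. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 1994.

L. Faury, M. Abeille, C. Calauzènes, and O. Fercoq. Improved optimistic algorithms for logistic bandits. *ICML*, 2020.

S. Filippi, O. Cappé, A. Garivier, and C. Szepesvári. Parametric bandits: The generalized linear case. *NeurIPS*, 2010.

W. Fithian and T. Hastie. Local case-control sampling: Efficient subsampling in imbalanced data sets. *Annals of Statistics*, 42, 2014.

D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

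D. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.

D. Hirshberg and S. Wager. Augmented minimax linear estimation. *Annals of Statistics*, 49, 2021.

K.-S. Jun, L. Jain, B. Mason, and H. Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*, 2021.

A. Kayal, S. Vakili, L. Toni, D. Shiu, and A. Bernacchia. Bayesian optimization from human feedback: Near-optimal regret bounds. *ICML*, 2025.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

L. Li, Y. Lu, and D. Zhou. Provably optimal algorithms for generalized linear contextual bandits. *ICML*, 2017.

B. Mason, K.-S. Jun, and L. Jain. An experimental design approach for regret minimization in logistic bandits. *AAAI*, 2022.

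D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

H. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28, 1975.

## A Proofs of Theorems 1 and 2

### A.1 Proof of Lemma 4

The argument covers both versions of SupCover and also SupFrac.

Generate the interaction from independent uniform variables $U_{t,s},U'_{t,s}$. If round $t$ stops at level $s$, use $U_{t,s}$ to decide whether the observation is kept, according to its marginal probability. Without recentering, that probability is one. Then use $U'_{t,s}$ to draw the reward from its conditional law. This produces the correct joint distribution.

Let $\mathcal G_s$ be generated by all variables of levels below $s$, together with $(U_{t,s})_t$. By induction over levels and rounds, the lower levels determine which rounds reach level $s$, and also their active sets, intervals and previous medians. Coverage tests use only contexts. Hence the level-$s$ lists, apart from their rewards, are $\mathcal G_s$-measurable. Given $\mathcal G_s$, the stored rewards use distinct variables $U'_{t,s}$, so they are independent with means $g_i(u_i)$.

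The event that all lower-level medians are accurate belongs to $\mathcal G_s$. On this event, all intervals entering level $s$ contain the true scores. Every list satisfies the hypothesis of Lemma 1(b). Lemma 3 and (3) thus give $\mathbb E[|\hat u-u_0|\mid\mathcal G_s]\le\epsilon_s/4$, so each estimate is $\epsilon_s$-accurate with conditional probability at least $3/4$. Lemma 5 gives the same conclusion for SupFrac.

The $M$ estimates are conditionally independent. By Hoeffding's inequality, their median fails with probability at most $e^{-M/8}\le e^{-L}$. A union bound over levels, rounds and arms completes the proof. □

### A.2 Summing the Regret

Work on the event of Lemma 4. An optimal arm is never removed, and every arm active on arrival at level $s\ge1$ has score within $8\epsilon_s$ of $u_t^\star$. Rounds that pass all levels have score gap at most $4/T$, so together they contribute a constant.

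By Lemma 1(b), level $s$ stores at most $N_s=2Md(\eta_s)/q_s$ observations. We also use the geometric-series bound

$$\sum_s\min\{\epsilon_sV,\ Ld/\epsilon_s\}\le4\sqrt{LdV}\qquad(V>0).\tag{6}$$

*Proof of Theorems 1(a) and 2.* Level $s$ contributes at most $C\epsilon_s\min\{T,N_s\}$. Since $\eta_s\ge\epsilon_s/C$, the levels with $\eta_s<\epsilon$ contribute at most $C\epsilon T$ in total.

At the other levels, $d(\eta_s)\le d$. Thus $N_s\le CLd(\epsilon_s^{-2}+d)$ for SupCover and $N_s\le CLd\epsilon_s^{-2}$ for SupFrac. Apply (6) with $V=T$, and use $\sum_s\epsilon_s\le2$. □

*Proof of Theorem 1(b).* Constants are now universal. Since $\epsilon\le\eta_0$, level zero contributes at most

$$N_0\le C\kappa^4Ld\big(1+\min\{B^2d,\mathfrak c^2\}\big).$$

Consider a round that stops at level $s\ge1$, with played score $u$ and previous median $h$. Since $|u-h|\le1$, the observation is kept with probability

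$$p_t=\mu(u)\mu(-h)+\mu(-u)\mu(h)\ge2\dot\mu(u)/e.$$

Also $u_t^\star-u\le8\epsilon_s\le4$ and $|(\log\dot\mu)'|\le1$. The regret of the round is therefore at most $C\epsilon_s\min\{\dot\mu(u_t^\star),p_t\}$.

Let $X_t$ indicate that the observation is kept. With sums restricted to rounds that stop at level $s$, the process $\exp\sum_t(p_t/2-X_t)$ is a supermartingale. Hence $\sum_tp_t\le2(N_s+L)$ at all levels, except with probability $Se^{-L}\le\delta/2$. By (3), level $s\ge1$ then contributes at most

$$C\epsilon_s\min\Big\{V_T,\ L\,d(\eta_s)\big(\epsilon_s^{-2}+\min\{\epsilon_s^2d(\eta_s),\mathfrak c^2\}\big)\Big\}.$$

Here $\eta_s\ge\epsilon_s/440$. The levels with $\eta_s<\epsilon$ contribute at most $C\epsilon V_T$. For the others, use $d(\eta_s)\le d$ and (6) with $V=V_T$. □

## B Proofs of Lemmas 1–3

### B.1 Proof of Lemma 1

(a) The set $\mathcal F-\mathcal F$ is convex and symmetric. Write $\|v\|_J^2=\sum_{i\in J}v(x_i)^2$. Rescaling $v$ when $\|v\|_J>\eta$ shows that $|v(x_0)|\le\max\{\eta,\|v\|_J\}$. Therefore

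$$\sup_v\min_{\|a\|_2\le1}\Big(v(x_0)-\sum_{i\in J}a_iv(x_i)\Big)\le\eta .$$

The objective is bilinear in finitely many coordinates, so the minimax theorem gives one $a$ that works for all $v$. Symmetry gives the absolute value.

(b) Draw $J$ at rate $q$. Keep those $j\in J$ for which $x_j$ is not $\eta$-dependent on $(x_i)_{i\in J,\,i<j}$. Each index is kept with probability at least $q/2$. Dependence on a sublist implies dependence on the whole list, so no kept point depends on the earlier kept points. At most $d(\eta)$ points are therefore kept, and $qn/2\le d(\eta)$. □

### B.2 Proof of Lemma 2

The bound $\mathcal R\le2\mathfrak c\sqrt q$ follows from (1). For the other bound, let $z(\sigma)$ attain the supremum defining $\mathcal R$, and put $v(\sigma)=z(\sigma)-\mathbb Ez(\sigma)$. By convexity, $v(\sigma)\in\mathcal U-\mathcal U$. Thus

$$|v_i|\le\beta,\qquad\mathbb Ev_i=0,\qquad\mathcal R=\sum_iw_i\mathbb E[\sigma_iv_i].$$

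**The coupling.** Independently over $i$, include $i$ in $J$ with probability $2q$ if $\sigma_i=1$, and never if $\sigma_i=-1$. Then $J$ has rate $q$. The correlation between $\mathbb 1\{i\in J\}$ and $\sigma_i$ is $\varrho=\sqrt{q/(1-q)}\le\sqrt{2q}$.

Expand functions of $J$ and functions of $\sigma$ in their orthonormal product bases. The basis functions indexed by $A$ and $A'$ have inner product $\varrho^{|A|}\mathbb 1\{A=A'\}$. Hence, for all functions $\Phi,\Psi$,

$$|\mathrm{Cov}(\Phi(J),\Psi(\sigma))|\le\sqrt{2q\,\mathrm{Var}\,\Phi\;\mathrm{Var}\,\Psi}.\tag{7}$$

This also holds conditionally on $i\in J$, because the other coordinates remain independent.

**Comparing expectations.** Lemma 1(a) holds for all differences simultaneously. Therefore

$$\sum_ia_i(J)v_i(\sigma)\le\chi(J)\big(v_0(\sigma)+\eta\big).$$

Put $\pi=\mathbb E\chi\ge1/2$. By (7), the right side has mean at most $\pi\eta+\beta\sqrt{2q}/2$.

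On the left, $a_i$ vanishes unless $i\in J$. Since $v_i$ is centered,

$$\mathbb E[v_i\mid i\in J]=\mathbb E[v_i\mid\sigma_i=1]=\mathbb E[\sigma_iv_i].$$

The conditional form of (7) now gives

$$\mathbb E[a_iv_i]=q\,\mathbb E[a_iv_i\mid i\in J]\ge\pi w_i\mathbb E[\sigma_iv_i]-\sqrt2\,q\beta\sqrt{\mathbb Ea_i^2}.$$

Sum over $i$, use $\sum_i\sqrt{\mathbb Ea_i^2}\le\sqrt n$, and divide by $\pi$. We obtain

$$\mathcal R\le\eta+\beta\sqrt{2q}\,\big(1+2\sqrt{qn}\big)\le\eta+6\beta\sqrt{q\,d(\eta)}.\qquad\square$$

### B.3 Proof of Lemma 3

Put $\varepsilon_i=r_i-g_i(u_i)$ and $e=z-u$. We use the contraction principle (Ledoux & Talagrand, 1991): applying $\ell$-Lipschitz maps coordinatewise multiplies an expected Rademacher supremum, taken without absolute values, by at most $\ell$.

For an independent copy $r_i'$ of $r_i$, the difference $r_i-r_i'$ has the law of $\sigma_i|r_i-r_i'|$, and $|r_i-r_i'|\le1$. Symmetrization and contraction thus give, for $\ell$-Lipschitz functions $\varphi_i$ on $I_i$,

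$$\mathbb E\sup_{z\in\mathcal U}\sum_i|w_i|\varepsilon_i\varphi_i(z_i)\le\ell\,\mathcal R.\tag{8}$$

Since $u\in\mathcal U$, first-order optimality in (2) gives $\sum_i|w_i|(g_i(z_i)-r_i)e_i\le0$. Hence $\sum_i|w_i|e_i^2\le\bar\kappa\sum_i|w_i|\varepsilon_ie_i$, and (8) yields $\mathbb E\sum_i|w_i|e_i^2\le\bar\kappa\mathcal R$.

Now decompose

$$\hat u-u_0=\Big(e_0-\sum_iw_ie_i\Big)+\sum_i\frac{w_i\varepsilon_i}{g_i'(u_i)}+\sum_iw_i\frac{g_i(u_i)-g_i(z_i)+g_i'(z_i)e_i}{g_i'(z_i)}+\sum_iw_i\varepsilon_i\Big(\frac1{g_i'(z_i)}-\frac1{g_i'(u_i)}\Big).$$

We bound the expected absolute value of each term.

- The first is at most $\eta$, by (1).
- The second is at most $\bar\kappa\sqrt q$, by (1) and independence.
- The third is at most $\bar\kappa^2\Lambda\mathcal R/2$, by Taylor's theorem and the bound on $\sum_i|w_i|e_i^2$.
- The fourth is at most $2\bar\kappa^2\Lambda\mathcal R$. Indeed, $1/g_i'$ is $\bar\kappa^2\Lambda$-Lipschitz, so (8) applies to the sum and to its negative. Both suprema are nonnegative because the sum vanishes at $z=u$.

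Lemma 2 completes the proof. □

## C Proof of Lemma 5

Put $\pi_i=\mathbb Ey_i\in[q,1/2]$ and $\omega_i=(y_i-\pi_i)/\sqrt{\pi_i(1-\pi_i)}$. The $\omega_i$ are independent and centered, and $\mathbb E\omega_i^2\le2qH^2\le1/288$.

Write $\mathbb E_\pi$ for expectation over a random set with independent inclusion probabilities $\pi_i$. Let $\widehat\Phi(A)$ be the coefficients of $\Phi$ in the orthonormal product basis for that law. Then

$$\Phi[y]=\sum_A\widehat\Phi(A)\prod_{i\in A}\omega_i,\qquad\sum_A\widehat\Phi(A)^2=\mathbb E_\pi\Phi^2.\tag{9}$$

The first identity holds because both sides are multilinear in $y$ and agree on $\{0,1\}^n$.

**The denominator.** The function $\chi$ is increasing and $\pi_i\ge q$, so $\mathbb E\chi[y]=\mathbb E_\pi\chi\ge1/2$. By (9), $\mathrm{Var}\,\chi[y]\le1/(4\cdot288)$. Chebyshev's inequality gives $\mathbb P(\chi[y]<1/4)\le1/72$.

**The numerator.** Let $v=f_\star-f_0$ and $\Psi(J)=\sum_ia_i(J)v(x_i)-\chi(J)v(x_0)$. Then $|\Psi|\le\eta$. Let $\zeta_i=q(\psi(r_i)-u_i\phi(r_i))$, which is centered by (4) and bounded by $qH$. Since $a_i[y]=y_ia_i^+[y]$, whenever $\chi[y]\ne0$ we have

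$$\chi[y](\hat u-u_0)=\Psi[y]+\sum_i\zeta_ia_i^+[y].\tag{10}$$

By (9), $\mathbb E\Psi[y]^2\le\eta^2$.

The function $a_i^+$ does not depend on coordinate $i$. The last sum in (10) therefore expands into terms $\widehat{a_i^+}(A)\,\zeta_i\prod_{j\in A}\omega_j$ with $i\notin A$. Terms with different sets $A\cup\{i\}$ are orthogonal, and $|A|+1$ terms share each set. By Cauchy–Schwarz,

$$\mathbb E\Big(\sum_i\zeta_ia_i^+[y]\Big)^2\le q^2H^2\sum_{i,A}\frac{|A|+1}{288^{|A|}}\,\widehat{a_i^+}(A)^2\le q^2H^2\sum_i\frac{\mathbb E_\pi a_i^2}{\pi_i}\le qH^2=\eta^2 .$$

The right side of (10) thus has $L^2$ norm at most $2\eta$. It exceeds $6\eta$ in absolute value with probability at most $1/9$. Since $1/9+1/72<1/4$, the lemma follows. □

## D Proof of Theorem 3

Choose $\bar u\in(-B,B)$ with $\mathcal Sg(\bar u)\ne0$ and $g''(\bar u)\ne0$. Such a point exists because $g''$ cannot vanish on an interval where $\mathcal Sg\neq0$. Put $\Delta=\min\{1,B-|\bar u|\}/2$, and translate scores so that $\bar u=0$.

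Constants may depend on $g$ and $B$, and $m$ is sufficiently large. Set

$$\alpha=m^{-1},\qquad\nu=m^{-2},\qquad\tau=-\operatorname{sign}(g''(0))\,m^{-8},\qquad\rho=m^{-12}.$$

### D.1 The Class

Let $\mathcal X=[T]\times[K]$ and $x_{t,a}=(t,a)$. Divide the rounds into blocks of length $m$. Give the $j$th round $t$ of each block the coefficient $\theta_t=1+j/m$.

For each $k\in[K]$, draw a *pattern* as follows, with all choices independent.

- For $a\ne k$, let $\gamma_{k,a}$ equal $1$ or $-1$ with probability $\rho/2$ each, and $0$ otherwise. Set $\gamma_{k,k}=0$.
- Declare each block *open* for $k$ with probability $\rho$, and *closed* otherwise. In each open block, *mark* a uniformly random pair of rounds $t<t'$.

Let $\mathcal F_k$ consist of the functions

$$f(t,a)=\ell\big(\Delta\,\mathbb 1\{a=k\}+\tau|\gamma_{k,a}|\big)+b_t+\gamma_{k,a}y_t\tag{11}$$

with $|\ell|\le1$ and $|b_t|,|y_t|\le\alpha$, subject to

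$$\theta_tb_{t'}-\theta_{t'}b_t=\begin{cases}0&\text{if }t,t'\text{ lie in the same closed block},\\2\tau\ell&\text{if }t<t'\text{ is a marked pair}.\end{cases}\tag{12}$$

Let $\mathcal F$ be the convex hull of $\bigcup_k\mathcal F_k$. It is symmetric, and its functions satisfy $|f|\le\Delta+3\alpha\le2\Delta\le1$. Their untranslated values therefore lie in $[-B,B]$.

### D.2 The Eluder Dimension

**Lemma 6.** *Some choice of patterns gives $d(16\alpha)\le64T/m$.*

*Proof.* Say that a list $(x_i)$ *determines* $x$ if there is a vector $w$ with $\|w\|_2\le1/2$ such that $|f(x)-\sum_iw_if(x_i)|\le4\alpha$ for all $f\in\bigcup_k\mathcal F_k$. This inequality extends to the convex hull, and $\mathcal F-\mathcal F=2\mathcal F$. So $x$ is then $\epsilon'$-dependent on the list for every $\epsilon'\ge16\alpha$.

**Tests.** Put $n=8T/m$. Fix a set $Y\subset\mathcal X$ of $n$ points with distinct arms. Without reference to the patterns, we choose $n_0=T/m^2$ linear *tests* on disjoint subsets of $Y$.

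*Case 1: $Y$ meets at most $2T/m$ rounds.* Grouping the points of each round into triples gives at least $4T/(3m)\ge n_0$ triples. For $n_0$ of them, use the test

$$f(t,a)+f(t,a')-2f(t,a'').$$

Call it *live* for $k$ if $(\gamma_{k,a},\gamma_{k,a'},\gamma_{k,a''})=(1,-1,0)$.

*Case 2: $Y$ meets more than $2T/m$ rounds.* Blocks containing just one of these rounds account for at most $T/m$ of them. So at least $n_0$ blocks contain two. In each of $n_0$ such blocks, choose $(t,a),(t',a')\in Y$ with $t<t'$, and use the test

$$\theta_tf(t',a')-\theta_{t'}f(t,a).$$

Call it *live* for $k$ if $t,t'$ is a marked pair for $k$ and $\gamma_{k,a}=\gamma_{k,a'}=0$.

In both cases, each test has coefficients of $\ell_1$ norm at most $4$ and $\ell_2$ norm at most $3$. If arm $k$ does not occur in $Y$, the tests are live for $k$ independently, with a common probability $\vartheta\ge\rho^2/8$. By (11) and (12), a live test equals $2\tau\ell$ on $\mathcal F_k$.

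Say that $k'$ *touches* a test if one of the test's arms $a$ satisfies $a=k'$ or $\gamma_{k',a}\ne0$. In Case 2, say so also if the test's block is open for $k'$. An untouched test vanishes on $\mathcal F_{k'}$.

By Chernoff's bound, with probability $1-o(1)$ every pattern has at most $4\rho T$ nonzero signs and at most $\rho T-1$ open blocks. On this event, for every $Y$, each $k'$ touches at most $5\rho T$ tests.

**Few arms are bad.** Call an arm $k$ that does not occur in $Y$ *bad* if either of the following holds.

1. Fewer than $\vartheta n_0/2$ tests are live for $k$.
2. Some $k'\ne k$ touches at most $5\rho T$ tests, and more than $10\vartheta\rho T$ of those are live for $k$.

Fix $k'\ne k$ and condition on its pattern. Since $\vartheta n_0\ge m^{24}/8$ and $\vartheta\rho T\ge m^{14}/8$, Chernoff's bound shows that event 1, and event 2 for this $k'$, each have probability at most $e^{-m}$.

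Suppose $n$ arms are bad. Assign to each a witness $k'\ne k$, chosen arbitrarily if event 1 holds. Join two of these arms when one is the other's witness. Every subgraph has at most as many edges as vertices, so the graph is 3-colorable. There is thus a set $Z$ of $\lceil n/3\rceil$ bad arms whose witnesses all lie outside $Z$.

There are at most $K^{2n}$ choices of $Z$ and its witnesses. For a fixed choice, the bad events are independent given the patterns outside $Z$. There are at most $(TK)^n$ sets $Y$. The probability that some $Y$ has $n$ bad arms is therefore at most

$$(TK)^nK^{2n}(2e^{-m})^{n/3}=o(1).$$

Fix patterns for which the bound on touched tests holds and every $Y$ has fewer than $n$ bad arms.

**The other arms are determined.** Suppose $k$ does not occur in $Y$ and is not bad. Let $N\ge\vartheta n_0/2\ge m^{24}/16$ be its number of live tests. Consider $\Delta/(2\tau N)$ times the sum of these tests. Its coefficients have $\ell_2$ norm at most $3\Delta/(2|\tau|\sqrt N)\le1/2$.

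On $\mathcal F_k$ this functional equals $\ell\Delta$, which is within $\alpha$ of $f(t,k)$ for every $t$. On $\mathcal F_{k'}$ with $k'\ne k$, we have $|f(t,k)|\le3\alpha$, and the functional has absolute value at most

$$\frac{\Delta}{2|\tau|}\cdot4\cdot\frac{10\vartheta\rho T}{\vartheta n_0/2}\le\frac{20\rho m^2}{|\tau|}=\frac{20}{m^2}\le\alpha .$$

So $Y$ determines $(t,k)$ for every $t$.

**Conclusion.** Consider a sequence in which no point is determined by its predecessors. Values at two points with the same arm differ by at most $4\alpha$. Averaging four such points determines a fifth, so each arm occurs at most four times.

A sequence of length $8n$ would thus contain $2n$ points with distinct arms. Take the first $n$ of them as $Y$. The arms of the remaining $n$ would all be bad, which is a contradiction. Hence $d(16\alpha)\le8n=64T/m$. □

### D.3 Hiding the Best Arm

Define a law $\mathbb P_0$ on reward sequences as follows. In each block, independently draw $\xi$ uniformly from $\{0,\nu,2\nu,3\nu\}$. Then draw the rewards of that block independently, with means $g(\theta_t\xi)$.

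**Lemma 7.** *For every $k$, there is a prior on the functions in $\mathcal F_k$ with $\ell=1$ under which every fixed arm sequence that avoids $k$ has reward law $\mathbb P_0$.*

*Proof.* We first construct a random vector $b$ satisfying (12) such that independent rewards with means $g(b_t)$ have law $\mathbb P_0$. Blocks are treated independently. In a closed block, take $b_t=\theta_t\xi$.

**Unmarked rounds of an open block.** Draw $\xi$ uniformly. Given $\xi$, independently draw $b_t\in\{-\alpha,\alpha\}$ for each unmarked round, with

$$\mathbb P(b_t=\alpha\mid\xi)=\frac{g(\theta_t\xi)-g(-\alpha)}{g(\alpha)-g(-\alpha)}=\frac12+O(1/m).$$

Then $\mathbb E[g(b_t)\mid\xi]=g(\theta_t\xi)$. If the marked rounds had scores $\theta_t\xi$, the block would have the required reward law.

Let $\lambda\in\mathbb R^4$ be the conditional law of $\xi$ given the unmarked $b_t$. All likelihood ratios are of the form $(1+O(1/m))^{m-2}$. Every entry of $\lambda$ is therefore at least a positive constant.

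**The marked pair.** Write $\theta<\theta'$ for its coefficients. Put

$$P(\xi)=g(\theta\xi),\qquad Q_\tau(\xi)=g(\theta'\xi+2\tau/\theta),\qquad\Phi_\tau=(1,P,Q_\tau,PQ_\tau)^\top .$$

Let $A_\tau$ be the matrix with columns $\Phi_\tau(j\nu)$ for $j=0,\dots,3$. Let $W$ be the matrix with columns $\Phi_0^{(j)}(0)$ for $j=0,\dots,3$.

Write $g_j=g^{(j)}(0)$. Replacing $PQ_0$ by $(P-g_0)(Q_0-g_0)$ is a row operation, so

$$\det W=\det\begin{pmatrix}g_1\theta&g_2\theta^2&g_3\theta^3\\g_1\theta'&g_2\theta'^2&g_3\theta'^3\\0&2g_1^2\theta\theta'&3g_1g_2\theta\theta'(\theta+\theta')\end{pmatrix}=2\theta^2\theta'^2(\theta^2-\theta'^2)\,g_1^4\,\mathcal Sg(0).$$

Since $\theta'-\theta\ge1/m$, we have $|\det W|=\Omega(1/m)$.

Let $D$ be the matrix that converts the four columns into forward difference quotients of orders $0,\dots,3$. Then $\|D\|=O(\nu^{-3})$. Because $g$ is $C^4$ and $|\tau|\le\nu$, we have $A_\tau D=W+O(\nu)$. This matrix has bounded entries and determinant $\Omega(1/m)$ in absolute value, so its inverse has norm $O(m)$. Hence $\|A_\tau^{-1}\|=O(m^7)$.

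Since $\|A_\tau-A_0\|=O(m^{-8})$,

$$\lambda':=A_\tau^{-1}A_0\lambda=\lambda+O(1/m).$$

The entries of $\lambda'$ are positive. They sum to one because both matrices have a first row of ones.

Draw $\xi'$ from $\lambda'$, and give the marked rounds the values $b_t=\theta\xi'$ and $b_{t'}=\theta'\xi'+2\tau/\theta$. These lie in $[-\alpha,\alpha]$ and satisfy (12) with $\ell=1$. The law of two binary rewards is determined by their means and the mean of their product. Thus $A_\tau\lambda'=A_0\lambda$ shows that their conditional law, given the unmarked $b_t$, is unchanged. This completes the construction of $b$.

**Arms within a round.** For $|b_t|\le\alpha$, the difference $g(b_t+\tau)-g(b_t)$ has the sign of $-g''(0)$. On the other hand,

$$\tfrac12\big[g(b_t+\tau+\alpha)+g(b_t+\tau-\alpha)\big]-g(b_t)=\tfrac12g''(0)\alpha^2+O(\alpha^3)$$

has the sign of $g''(0)$. Some symmetric law for $y_t$ on $\{0,\pm\alpha\}$ therefore satisfies $\mathbb E[g(b_t+\tau\pm y_t)\mid b]=g(b_t)$.

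Draw the $y_t$ from these laws, independently given $b$. By (11), along any fixed arm sequence that avoids $k$, the rewards given $b$ are independent with means $g(b_t)$. Their law is $\mathbb P_0$. □

### D.4 Completing the Proof

Fix patterns as in Lemma 6, which gives the claimed eluder bound. Fix an algorithm, and feed it rewards drawn from $\mathbb P_0$ regardless of its actions. It plays at most $T$ of the $2T$ arms. Some arm $k$ is therefore never played with probability at least $1/2$.

The probability of a history is the product of the algorithm's action probabilities and the probability of the rewards for that fixed arm sequence. By Lemma 7, every history that avoids $k$ has the same probability under the prior for $k$ as under $\mathbb P_0$. Hence, for some $f_\star$ in the support of that prior, the algorithm never plays $k$ with probability at least $1/2$.

For this $f_\star$, arm $k$ always has score at least $\Delta-\alpha$, and every other arm has score at most $3\alpha$. On the event that $k$ is never played,

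$$R_T\ge T\big[g(\Delta-\alpha)-g(3\alpha)\big]\ge cT.\qquad\square$$
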